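# RANDOM RATES UNDER MIXED-NORM LOSSES

Claude

*Autonomous unpublished manuscript*

Hoffmann and Lepski showed that, under $L_2$ loss, part of the gain due to insignificant variables can be certified from the data. They noted that none can be certified under uniform loss. We determine how far their result extends. In Gaussian white noise we find, up to constants, the optimal random normalizing factor for every mixed norm $L_{(p_1,\dots,p_d)}$, $1\le p_j\le\infty$. The signal lies in a known periodic Nikolskii ball of smoothness $(\beta_1,\dots,\beta_d)$ in the same norm, and the level $\alpha\le1/20$ decreases at most polynomially. The optimal exponent is given by a weighted isotonic fit to $(1/p_1,\dots,1/p_d)$. Unlike the minimax exponent, it depends on the order of integration. A polynomial improvement is possible if and only if, in some innermost group of variables, those with finite $p_j$ carry more than half of the sum of the $1/\beta_j$. On the boundary of this condition, the optimal rates contain iterated logarithms of any depth.

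*AMS subject classifications.* 62G05, 62G10, 62G15.

*Key words and phrases.* Random normalizing factors, significant variables, mixed norms, anisotropic smoothness, minimax testing.

## 1. Introduction

A function of $d$ variables that depends on only a few of them can be estimated much faster than a general one. Whether the statistician can *know* that this has happened is a separate question, and its answer depends on the loss.

Suppose that we observe

$$X_\varepsilon(dx)=f(x)\,dx+\varepsilon W(dx),\qquad x\in[0,1]^d,\quad d\ge2,\tag{1}$$

where $W$ is Gaussian white noise and $f$ has smoothness $\beta_j$ in the $j$th variable. Put

$$\frac1\beta=\sum_{j=1}^d\frac1{\beta_j},\qquad w_j=\frac{\beta}{\beta_j},\qquad w(I)=\sum_{j\in I}w_j .\tag{2}$$

The weight $w_j$ is the share of the $j$th variable in the dimension of the problem. If only the variables in $I$ are significant, the minimax $L_2$ rate improves from $\varepsilon^{2\beta/(2\beta+1)}$ to $\varepsilon^{2\beta/(2\beta+1-w(I^c))}$.

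Hoffmann and Lepski [12], extending Lepski [18], asked for a data-driven accuracy, called a *random normalizing factor* (RNF). It must be valid over the whole smoothness class, and small with probability $1-\alpha$ when only the variables in $I$ are significant. With $t=\ln(1/\alpha)$, they proved that its best order under $L_2$ loss is

$$\max\Big\{(\varepsilon t^{1/4})^{2\beta/(2\beta+1-1/2)},\ \varepsilon^{2\beta/(2\beta+1-w(I^c))}\Big\}.\tag{3}$$

Thus the removal of up to one half of the dimension can be certified. Remark 3 of [12] anticipates improvements in $L_p$ for finite $p$ and, by Low [19], excludes them in $L_\infty$.

In an anisotropic problem the loss need not treat all variables alike. Let $y$ be a vector of covariates, $x$ a vector of treatments, and $g(y,x)$ a continuous estimation error. Two natural losses are

$$\sup_x\Big(\int g(y,x)^2dy\Big)^{1/2}\qquad\text{and}\qquad\Big(\int\sup_x g(y,x)^2dy\Big)^{1/2}.\tag{4}$$

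The first controls the error for every fixed treatment. The second controls it for every rule that assigns a treatment according to the covariates. Each has features of both $L_2$ and $L_\infty$, so it is not clear on which side of the dichotomy it falls.

We settle this for all mixed norms [4]. For $\mathbf p\in[1,\infty]^d$, let $\|g\|_{\mathbf p}$ be obtained by taking the $L_{p_d}$ norm in $x_d$, then the $L_{p_{d-1}}$ norm in $x_{d-1}$, and so on. We call $x_d$ the innermost variable. As in [12], smoothness is measured in the norm of the loss, and $\varepsilon^b\le\alpha\le1/20$ for some $b>0$. We prove that the first term of (3) becomes

$$(\varepsilon\tau^{\kappa})^{2\beta/(2\beta+1-\gamma)},\tag{5}$$

where $\tau^\kappa$ is an explicit factor of at most logarithmic size and

$$\gamma=\sum_{j=1}^d\frac{w_j}{p_j}\ -\ \min_{0\le u_1\le\dots\le u_d\le1/2}\ \sum_{j=1}^dw_j\Big|\frac1{p_j}-u_j\Big| .\tag{6}$$

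The second term of (3) remains the minimax rate for the variables in $I$. We draw four conclusions.

(i) The number $\gamma$ is the share of the dimension whose removal can be certified. It never exceeds $1/2$, so no mixed norm improves on the exponent of [12].

(ii) The order of integration matters even for finite exponents. For two equally smooth variables, $\gamma=3/8$ if $\mathbf p=(4,2)$ and $\gamma=1/4$ if $\mathbf p=(2,4)$. The minimax rates are the same.

(iii) The first loss in (4) always permits a polynomial improvement. The second permits one exactly when the covariates have more weight than the treatments. If they have less, no RNF improves the order of the minimax rate.

(iv) For equally smooth variables and $\mathbf p=(\infty,2,\infty,\dots,2,\infty)$, with $J$ entries equal to $2$, the optimal value is $(\varepsilon^2\ln\ln\cdots\ln(1/\varepsilon))^{\beta/(2\beta+1)}$ with exactly $J+1$ logarithms.

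Since [12], adaptive confidence balls in $L_2$ have been studied by Juditsky and Lambert-Lacroix [17], Baraud [3], Cai and Low [7], Robins and van der Vaart [20] and Bull and Nickl [6]. For the uniform norm see Hoffmann and Nickl [13]. The closest result on confidence sets is due to Carpentier [8], who treats smoothness hypotheses in $L_p$, $p\ge2$. The exponent there is that of (5) with $\gamma=1/p$, and it goes back to the testing theory of Ingster [14]; see also [16].

Detection problems with two layers have also been studied. They include Besov sequence norms [16], the multichannel problem of Ingster and Lepski [15], which corresponds to $(\infty,2)$, and sparse additive signals [11]. General bounds and variational descriptions for Gaussian detection radii have appeared recently [1, 2]; we do not use them. We know of no earlier evaluation of the detection radius or of the optimal RNF for general mixed norms.

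Several of our tools are standard: Ingster's second moment method, the counting of exceedances at many thresholds as in [10, 16], and the canonical construction of [12]. The main point is to match a class of branching priors with a class of tests. The two optimizations turn out to be dual linear programs, and (6) gives their common value.

Section 2 gives the definitions and solves a finite-dimensional detection problem. Section 3 contains the construction and the main theorem. Proofs are in Section 4, with two auxiliary arguments left to the Appendix.

## 2. Random normalizing factors and mixed norms

### 2.1. Definitions

We use the framework of [12]. Let $\Sigma$ be a class with minimax rate $\varphi_\varepsilon(\Sigma)$ in $\|\cdot\|_{\mathbf p}$, and fix $\nu\ge1$. An RNF is a statistic $\rho$ with values in $(0,\varphi_\varepsilon(\Sigma)]$. The risk of an estimator $\hat f$ normalized by $\rho$ is

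$$\mathcal R_\varepsilon(\hat f,\rho)=\sup_{f\in\Sigma}E_f\{\rho^{-\nu}\|\hat f-f\|_{\mathbf p}^\nu\}.$$

If this risk is bounded, Markov's inequality gives a confidence ball with radius of order $\rho$, valid over all of $\Sigma$.

For a hypothesis $\Sigma(I)\subset\Sigma$ and a level $\alpha_\varepsilon$, the *characteristic* of $\rho$ is

$$x_\varepsilon(\rho,I)=\inf\Big\{x>0:\ \inf_{f\in\Sigma(I)}P_f(\rho\le x)\ge1-\alpha_\varepsilon\Big\}.$$

An RNF $\rho^*$ is *$\alpha$-optimal* for a finite family of hypotheses if two conditions hold. First, some estimator, then called *$\alpha$-adaptive*, has bounded risk with $\rho^*$. Second, $\inf_{\hat f}\mathcal R_\varepsilon(\hat f,\rho)\to\infty$ whenever $x_\varepsilon(\rho,I)/x_\varepsilon(\rho^*,I)\to0$ for some $I$.

### 2.2. The indices of a mixed norm

Write $a_j=1/p_j$. Then $\gamma$ is the maximum, over $0\le u_1\le\dots\le u_d\le1/2$, of

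$$\Gamma(u)=\sum_{j=1}^dw_j\,(a_j-|a_j-u_j|).\tag{7}$$

Let $\sigma_j=1$ if $p_j<\infty$ and $\sigma_j=-1$ if $p_j=\infty$. Put

$$S_k=\sum_{j>k}w_j\sigma_j,\qquad k=0,\dots,d,\tag{8}$$

so that $S_d=0$. Let $k_0<k_1<\dots<k_J$ be the points at which $S_k$ is maximal, and write $k^*=k_J$. Denote by $\Gamma^*(u_{k^*+1},\dots,u_d)$ the part of the sum (7) with $j>k^*$. It is again considered on nondecreasing sequences in $[0,1/2]$.

**Proposition 1.** *The maximum of $\Gamma^*$ equals $\gamma$. If $k^*<d$, every maximizer of $\Gamma^*$ has $u_{k^*+1}>0$. In particular, $\gamma>0$ if and only if $S_k>0$ for some $k$.*

If $k^*<d$, let $2\kappa$ be the smallest value of $u_{k^*+1}$ among the maximizers of $\Gamma^*$. If $k^*=d$, let $\kappa=1/2$. Let $\ell_J$ be the $J$-fold iterate of $\ell(y)=\ln(1+y)$, with $\ell_0(y)=y$, and put

$$\tau(t,y)=\begin{cases}\ell_J(t),&k_0=0,\\ \ell_J(y),&k_0>0.\end{cases}\tag{9}$$

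Each $\ell_J$ is increasing and concave and vanishes at zero. Hence $\ell_J(cy)\le c\,\ell_J(y)$ for $c\ge1$.

### 2.3. Links to signal detection

For large $n$, let $D_j$ be the power of two with $n^{w_j}\le D_j<2n^{w_j}$. Consider the array

$$Y_v=\theta_v+\xi_v,\qquad v\in\prod_{j=1}^d\{0,\dots,D_j-1\},$$

with independent standard Gaussian $\xi_v$. Let $|\theta|_{\mathbf p}$ be its mixed norm with respect to the uniform *probability* on each index.

We view the entries as the leaves of a tree. A node of depth $k$ is a choice of the first $k$ indices, and the entries below it form a *block* of depth $k$.

A *tree prior* is specified by integers $1\le m_j\le D_j$ and an amplitude $\mu>0$. Among the children of each node of depth $j-1$, fix $m_j$ disjoint groups of size $g_j=\lfloor D_j/m_j\rfloor$. The root is active. Each active node activates one uniformly chosen child in each of its groups. Active leaves receive the values $\pm\mu$ with equal probabilities, and the other leaves receive $0$. All choices are independent. Every array so obtained satisfies

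$$|\theta|_{\mathbf p}=\mu\prod_{j=1}^d(m_j/D_j)^{a_j}.\tag{10}$$

**Proposition 2.** *Let $r_n(t)=n^{-\gamma/2}\,\tau(t,\ln n)^\kappa$. For every $A>0$ there are $c,C>0$, depending only on $A$, $\mathbf p$ and the weights, such that the following holds for large $n$ and all $1\le t\le A\ln n$.*

(i) *There is a test of $\theta=0$, of size at most $e^{-t}$, that accepts with probability at most $e^{-t}$ whenever $|\theta|_{\mathbf p}>Cr_n(t)$.*

(ii) *There is a tree prior with $|\theta|_{\mathbf p}\ge cr_n(t)$ and $\mu^2\le\ln(2g_d)/40$ whose likelihood ratio $Z$ with respect to $P_0$ satisfies $E_0Z^2\le e^{t/2}$.*

## 3. Significant variables in anisotropic white noise

All functions are extended periodically. Let $s_j=\lfloor\beta_j\rfloor+1$, and let $\Delta^{s}_{h,j}$ be the difference operator of order $s$ and step $h$ in the $j$th variable. Our class is the Nikolskii ball

$$\Sigma=\Sigma_{\mathbf p}=\big\{f\in L_2:\ \|f\|_{\mathbf p}\le L,\ \ \|\Delta^{s_j}_{h,j}f\|_{\mathbf p}\le L|h|^{\beta_j}\ \text{ for all }h,j\big\}.\tag{11}$$

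A *direction* is a nonempty set $I\subset\{1,\dots,d\}$. It is *proper* if it is not the full set. Let $\Sigma(I)$ consist of the members of $\Sigma$ that depend only on the variables in $I$. With $1/\beta(I)=\sum_{j\in I}1/\beta_j$, put

$$\varphi_\varepsilon(I)=\varepsilon_I^{2\beta(I)/(2\beta(I)+1)},\qquad\varepsilon_I=\begin{cases}\varepsilon,&p_{\max I}<\infty,\\ \varepsilon\sqrt{\ln(1/\varepsilon)},&p_{\max I}=\infty.\end{cases}\tag{12}$$

The proofs will show that this is the minimax rate on $\Sigma(I)$. For the full direction it is $\varphi_\varepsilon(\Sigma)$.

Let $t=\ln(1/\alpha_\varepsilon)$ and $\tau_\varepsilon=\tau(t,\ln(1/\varepsilon))$. For proper $I$, define

$$z_\varepsilon=(\varepsilon\tau_\varepsilon^\kappa)^{2\beta/(2\beta+1-\gamma)},\qquad\bar x_\varepsilon(I)=\max\{z_\varepsilon,\varphi_\varepsilon(I)\}.\tag{13}$$

For the full direction, set $\bar x_\varepsilon(I)=\varphi_\varepsilon(\Sigma)$.

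### 3.1. Construction

Fix a bounded, compactly supported orthonormal scaling function whose projection kernel reproduces polynomials of degree less than $\max_js_j$; see [9]. Given dyadic resolutions $D_j$, let $(\phi_v)$ be the associated periodized tensor product system.

Let $A_I$ be the operator that averages over the variables outside $I$. It is an orthogonal projection in $L_2$. Being an average of translations, it also maps $\Sigma$ into $\Sigma(I)$.

*Estimators.* Let $\hat f_I$ be the projection estimator built on the tensor product system in the variables of $I$ alone, with resolutions $D_j\asymp\varphi_\varepsilon(I)^{-1/\beta_j}$.

*Tests.* Take $n=z_\varepsilon^{-1/\beta}$ and the resolutions of Section 2.3. For a proper direction $I$ and an independent white noise $W'$, form

$$Y_v=\varepsilon^{-1}\int(\phi_v-A_I\phi_v)\,dX_\varepsilon+\int A_I\phi_v\,dW'.$$

These variables are independent and Gaussian, with unit variance and means $\theta_v=\varepsilon^{-1}\langle f-A_If,\phi_v\rangle$. Apply to them the tests of Proposition 2(i) with $t$ replaced by $t+l$, for $l=2,\dots,\lceil\nu\ln(1/\varepsilon)\rceil$.

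Say that $I$ is *accepted* if the conditional probability, given $X_\varepsilon$, that one of these tests rejects is at most $1/2$. This decision depends on $X_\varepsilon$ only. The full direction is always accepted.

*Selection.* Following the canonical construction of [12], let $\hat I$ minimize $\bar x_\varepsilon(I)$ among the accepted directions. Put

$$\rho^*_\varepsilon=\bar x_\varepsilon(\hat I),\qquad f^*_\varepsilon=\hat f_{\hat I}.$$

### 3.2. Main result

**Theorem 1.** *Let $\mathbf p\in[1,\infty]^d$, $\beta_1,\dots,\beta_d,L>0$ and $\nu\ge1$. Suppose that $\varepsilon^b\le\alpha_\varepsilon\le1/20$ for some $b>0$. There are $c,C>0$, depending only on $\mathbf p$, the $\beta_j$, $L$, $\nu$ and $b$, such that for small $\varepsilon$ and every proper direction $I$,*

$$\mathcal R_\varepsilon(f^*_\varepsilon,\rho^*_\varepsilon)\le C,\qquad x_\varepsilon(\rho^*_\varepsilon,I)\le\bar x_\varepsilon(I).\tag{14}$$

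*Conversely, every estimator $\hat f$ and every RNF $\rho$ satisfy*

$$\mathcal R_\varepsilon(\hat f,\rho)\ge c\,\big(\bar x_\varepsilon(I)/x_\varepsilon(\rho,I)\big)^\nu .\tag{15}$$

*Hence $\rho^*_\varepsilon$ is $\alpha$-optimal for the family of all proper directions, and $f^*_\varepsilon$ is $\alpha$-adaptive.*

**Remark 1.** The part of (15) involving $z_\varepsilon$ uses only that the hypothesis contains the zero function. It therefore also limits what can be certified under hypotheses of additivity or of higher smoothness.

**Remark 2.** Comparing exponents shows that the minimax rate of $\Sigma(I)$ can be certified if $w(I^c)<\gamma$, and cannot be certified if $w(I^c)>\gamma$. Since $a-|a-u|\le u$, we have $\gamma\le1/2$. Equality holds exactly when all $p_j\le2$, and then (13) is the rate (3).

**Remark 3.** The table gives some values for equally smooth variables. Here $d_2$ and $d_\infty$ count the exponents equal to $2$ and to $\infty$.

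| $\mathbf p$, outermost first | $\gamma$ | $\tau_\varepsilon^\kappa$ |
|---|---|---|
| $(p,\dots,p)$, $2\le p<\infty$ | $1/p$ | $t^{1/(2p)}$ |
| $(4,2)$ | $3/8$ | $t^{1/8}$ |
| $(2,4)$ | $1/4$ | $t^{1/8}$ |
| $(\infty,\dots,\infty,2,\dots,2)$ | $d_2/(2d)$ | $(\ln(1/\varepsilon))^{1/4}$ |
| $(2,\dots,2,\infty,\dots,\infty)$, $d_2>d_\infty$ | $(d_2-d_\infty)/(2d)$ | $t^{1/4}$ |
| the same, $d_2=d_\infty$ | $0$ | $(\ln(1+t))^{1/2}$ |
| the same, $d_2<d_\infty$ | $0$ | $(\ln(1/\varepsilon))^{1/2}$ |
| $(\infty,2,\infty,\dots,2,\infty)$, $d=2J+1$ | $0$ | $\ell_J(\ln(1/\varepsilon))^{1/2}$ |

### 3.3. When an improvement exists

The existence of an improvement does not depend on measuring smoothness in the norm of the loss. Let $\mathcal H=\Sigma_{(\infty,\dots,\infty)}$ be the Hölder–Zygmund ball with the same $\beta_j$ and $L$.

**Corollary 1.** *Under the assumptions of Theorem 1, replace $\Sigma$ by any class $\Sigma'$ with $\mathcal H\subset\Sigma'\subset\Sigma_{\mathbf p}$. The minimax rates are still given by (12), and the following holds for every proper direction.*

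(a) *If $S_k>0$ for some $k$, an RNF with bounded risk improves the minimax rate by a power of $\varepsilon$.*

(b) *If $\max_{k<d}S_k=0$, the optimal characteristic has order $(\varepsilon^2\tau_\varepsilon)^{\beta/(2\beta+1)}$, where $\tau_\varepsilon=O(\ln\ln(1/\varepsilon))$. The minimax rate is $(\varepsilon^2\ln(1/\varepsilon))^{\beta/(2\beta+1)}$.*

(c) *If $S_k<0$ for all $k<d$, every RNF with bounded risk has characteristic of the order of the minimax rate.*

*If every $p_j$ belongs to $[1,2]\cup\{\infty\}$, the whole of Theorem 1 holds for $\Sigma'$.*

In case (a), when some $p_j$ lies in $(2,\infty)$, we do not claim that (13) is optimal for classes smaller than $\Sigma_{\mathbf p}$.

## 4. Proofs

The letters $c,C$ denote positive constants that may change from line to line.

### 4.1. Proof of Proposition 2

Call a test *monotone* if its rejection indicator is nondecreasing in each $|Y_v|$. Since $|\theta_v+\xi_v|$ is stochastically larger than $|\xi_v|$, a monotone test has its smallest rejection probability at $\theta=0$.

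Say that an inequality on $\theta$ is *certified at level $t$* if some monotone test of size at most $e^{-t}$ accepts with probability at most $e^{-t}$ at every $\theta$ violating the inequality. Say that a norm $F$ *has radius* $R(\cdot)$ if, for every $A$, there is $C$ such that $F(\theta)\le CR(t)$ is certified at level $t$ for large $n$ and all $1\le t\le A\ln n$.

A fixed number $K$ of inequalities can be certified together by running their tests at level $t+\ln K$. This changes only the constants below.

We use two elementary facts. First, a noncentral chi-square variable with $M$ degrees of freedom and noncentrality $\lambda$ exceeds $M+\lambda+2\sqrt{(M+2\lambda)t}+2t$ with probability at most $e^{-t}$. It falls below $M+\lambda-2\sqrt{(M+2\lambda)t}$ with probability at most $e^{-t}$ [5, Lemma 8.1]. Hence the ordinary Euclidean norm $\|\cdot\|$ on $\mathbb R^M$ has radius $(Mt)^{1/4}+t^{1/2}$.

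Second, comparing norms one index at a time gives, for $u\in[0,1]^d$,

$$|\theta|_{\mathbf p}\le\prod_jD_j^{(u_j-a_j)_+}\,|\theta|_{1/u},\qquad 1/u=(1/u_1,\dots,1/u_d).\tag{16}$$

The next lemma passes from one block to many.

**Lemma 1.** *Consider $N$ blocks $\theta^{(1)},\dots,\theta^{(N)}$ of the same shape, where $n^c\le N\le Cn$. Let $1\le t\le A\ln n$ and $l^*=\lceil t+\ln N\rceil+1$. Suppose that, in one block, $F\le R(l)$ is certified at level $l$ for $l=1,\dots,l^*$, where $R(l)$ is nondecreasing and $R(l)/\sqrt l$ is nonincreasing. Fix $1\le q<\infty$, and let $l_0$ be $1$ or $\lceil\ln(1+t)\rceil$. Then, for large $n$, the inequality*

$$\sum_{i=1}^NF(\theta^{(i)})^q\,1\{F(\theta^{(i)})>R(l_0)\}\le C\,R(l_0)^q\,(Nte^{-l_0})^{1/2}\tag{17}$$

*is certified at level $t$.*

*Proof.* Let $\pi_l\le e^{-l}$ be the size of the block test of level $l$. Let $U_l$ be the number of blocks in which that test rejects, and put

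$$h_l=\{2Ne^{-l}(t+l)\}^{1/2}+t+l .$$

Reject if $U_{l^*}\ge1$, or if $U_l>N\pi_l+h_l$ for some $l\le l^*$. This test is monotone. By Bernstein's inequality, its size is at most

$$Ne^{-l^*}+\sum_{l\ge1}e^{-t-l}\le e^{-t}.$$

Let $H_l=\#\{i:F(\theta^{(i)})>R(l)\}$. We claim that the test accepts with probability at most $e^{-t}$ unless

$$H_{l^*}=0\qquad\text{and}\qquad H_l\le16h_l\quad\text{for all }l\le l^*.\tag{18}$$

This is clear if $H_{l^*}\ge1$. Suppose that $H_l>16h_l$. Every block rejects with probability at least $\pi_l$, and $H_l$ of them reject with probability at least $1-e^{-l}$. Therefore

$$\Delta:=EU_l-N\pi_l\ge(1-2/e)H_l>4h_l .$$

By the Chernoff bound, $U_l\ge EU_l-(2tEU_l)^{1/2}$ with probability at least $1-e^{-t}$. Also,

$$(2tEU_l)^{1/2}\le(2tNe^{-l})^{1/2}+t+\Delta/2\le h_l+\Delta/2 .$$

On that event $U_l>N\pi_l+h_l$, which proves the claim.

It remains to see that (18) implies (17). For $l=l_0+j$ we have $R(l+1)\le R(l_0)\sqrt{j+2}$ and $t+l\le3t(j+1)$. The left side of (17) is thus at most

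$$\sum_{l=l_0}^{l^*-1}R(l+1)^qH_l\le CR(l_0)^q\Big\{(Nte^{-l_0})^{1/2}\sum_{j\ge0}(j+2)^{(q+1)/2}e^{-j/2}+(\ln n)^{q/2+2}\Big\}.$$

The last term is negligible, because $te^{-l_0}\ge1/(2e)$ and $N\ge n^c$. $\square$

#### 4.1.1. Upper bound

*Step 1: ordered finite exponents.* Let $0<u_1\le\dots\le u_d\le1/2$. We show that $|\cdot|_{1/u}$ has radius

$$t^{u_1/2}\prod_jD_j^{-u_j/2}.\tag{19}$$

Put $q=1/u_1\ge2$. Fix $1\le k\le d$, and split the array into its $N=D_1\cdots D_k$ blocks of depth $k$. Each has $M=D_{k+1}\cdots D_d$ entries.

Apply Lemma 1 to the Euclidean norm, with $R(l)=CM^{1/4}\sqrt l$ and $l_0=1$. The global chi-square test also certifies $\|\theta\|^2\le C(NMt)^{1/2}$. The blocks with norm at most $R(1)$ contribute at most $R(1)^{q-2}\|\theta\|^2$ to the sum of $q$th powers. Hence we can certify

$$\sum_{i=1}^N\|\theta^{(i)}\|^q\le CM^{q/4}(Nt)^{1/2}.$$

Let $u^{(k)}$ have its first $k$ coordinates equal to $u_1$ and the others equal to $1/2$. After normalization, the last inequality reads

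$$|\theta|_{1/u^{(k)}}\le Ct^{u_1/2}N^{-u_1/2}M^{-1/4}=Ct^{u_1/2}\prod_jD_j^{-u_j^{(k)}/2}.$$

If $u_1=1/2$, this is (19). Otherwise put $u_{d+1}=1/2$ and $\omega_k=(u_{k+1}-u_k)/(1/2-u_1)$. The $\omega_k$ are nonnegative, sum to one, and satisfy $u=\sum_k\omega_ku^{(k)}$. Hölder's inequality, applied in each index, gives

$$|\theta|_{1/u}\le\prod_{k=1}^d|\theta|_{1/u^{(k)}}^{\omega_k}.$$

This proves (19).

*Step 2: the variables after $k^*$.* Let $F_k$ be the mixed norm of a block of depth $k$, with exponents $p_{k+1},\dots,p_d$. Thus $F_0=|\cdot|_{\mathbf p}$, and $F_d$ is the absolute value. We claim that $F_{k^*}$ has radius $n^{-\gamma/2}t^\kappa$.

If $k^*=d$, this is the Gaussian tail bound. Otherwise take a maximizer $u$ of $\Gamma^*$ with $u_{k^*+1}=2\kappa>0$, and apply Step 1 and (16) to a block of depth $k^*$. Since

$$(u-a)_+-u/2=-(a-|a-u|)/2,$$

the resulting radius is $t^\kappa n^{-\Gamma^*(u)/2}$. Proposition 1 gives the claim.

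*Step 3: from $k_i$ to $k_{i-1}$.* Suppose that $F_{k_i}$ has radius $n^{-\gamma/2}\ell_{J-i}(t)^\kappa$ for some $i\ge1$. A constant multiple $R$ of this function satisfies the assumptions of Lemma 1, by concavity and because $\kappa\le1/2$.

A block of depth $k_{i-1}$ consists of $N=\prod_{k_{i-1}<j\le k_i}D_j$ blocks of depth $k_i$. Since $S_{k_{i-1}}=S_{k_i}$, the factors $D_j$ with $p_j=\infty$ in this range have product of order $N^{1/2}$. Choose a finite $q$ at least as large as every finite $p_j$. By (16), the mixed norm of any nonnegative array $(b_v)$ on these indices is at most

$$C\Big(N^{-1/2}\sum_vb_v^q\Big)^{1/q}.$$

Take $l_0=\lceil\ln(1+t)\rceil$. Let $b_v$ be the norm of the $v$th block if that norm exceeds $R(l_0)$, and zero otherwise. As $te^{-l_0}\le1$, Lemma 1 and the triangle inequality certify $F_{k_{i-1}}\le CR(l_0)$. Finally $l_0\le2\ell(t)$, so $F_{k_{i-1}}$ has radius $n^{-\gamma/2}\ell_{J-i+1}(t)^\kappa$.

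*Step 4: conclusion.* By induction, $F_{k_0}$ has radius $n^{-\gamma/2}\ell_J(t)^\kappa$. This proves (i) if $k_0=0$.

If $k_0>0$, then $F_0$ is at most the maximum of $F_{k_0}$ over the $N\le Cn$ blocks of depth $k_0$. Test each block at level $t+\ln N\le C\ln n$, and reject if any of these tests does. The radius is then $n^{-\gamma/2}\ell_J(\ln n)^\kappa$, as required.

#### 4.1.2. Lower bound

For a tree prior, let $e^{\Lambda_k}$ be the second moment under $P_0$ of the likelihood ratio of an active block of depth $k$. For a leaf,

$$\Lambda_d=\ln\cosh\mu^2\le\min(\mu^2,\mu^4).$$

At depth $j-1$, the likelihood ratio is a product of $m_j$ independent averages. Each average is over $g_j$ independent likelihood ratios of depth $j$. Consequently,

$$\Lambda_{j-1}=m_j\ln\Big(1+\frac{e^{\Lambda_j}-1}{g_j}\Big)\le\frac{2m_j^2}{D_j}\,(e^{\Lambda_j}-1).\tag{20}$$

We must arrange that $\Lambda_0\le t/2$. Write $\tau=\tau(t,\ln n)$, so that $c\le\tau\le C\ln n$. Let $\eta>0$ be a small constant.

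*Step 1: the variables after $k^*$.* We choose $\mu$ and the $m_j$, $j>k^*$, so that an active block of depth $k^*$ satisfies

$$\Lambda_{k^*}\le C\eta\tau,\qquad F_{k^*}\ge c(\eta)\,n^{-\gamma/2}\tau^\kappa,\tag{21}$$

where $C$ does not depend on $\eta$. If $k^*=d$, take $\mu^2=\eta\tau$.

Suppose that $k^*<d$. Put $\lambda_j=w_j\ln n$ and $\bar\tau=\max(\tau,1)$. Consider the linear program of maximizing

$$V(y)=\frac{y_{d+1}}4+\frac12\sum_{j=k^*+1}^da_j(y_j-\lambda_j)$$

over $|y_j|\le\lambda_j$ for $k^*<j\le d$ and $y_{d+1}\in\mathbb R$, subject to

$$\sum_{j=k^*+1}^{d+1}y_j\le\ln\bar\tau,\qquad\sum_{j=k+1}^{d+1}y_j\le0\quad(k^*<k\le d).\tag{22}$$

The program is feasible and bounded. Write the multiplier of the constraint with index $k\ge k^*$ as $(u_{k+1}-u_k)/2\ge0$, with $u_{k^*}=0$. The Lagrangian is

$$V(y)-\frac12\sum_{j=k^*+1}^{d+1}u_jy_j+\frac12u_{k^*+1}\ln\bar\tau .$$

Its supremum in $y_{d+1}$ is finite only if $u_{d+1}=1/2$. Maximizing over the other coordinates and using strong duality, we obtain

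$$\max V=\frac12\ \min_{0\le u_{k^*+1}\le\dots\le u_d\le1/2}\big\{u_{k^*+1}\ln\bar\tau-\Gamma^*(u)\ln n\big\}.$$

The expression in braces is affine on each cell of a fixed finite subdivision of the domain into polytopes. Its minimum is therefore attained in a finite set of vertices that does not depend on $n$ or $t$. Since $\ln\bar\tau=o(\ln n)$, for large $n$ the minimizing vertex maximizes $\Gamma^*$. Hence

$$\max V\ge\kappa\ln\bar\tau-(\gamma/2)\ln n .$$

For an optimal $y$, set

$$m_j=\lfloor e^{(y_j+\lambda_j)/2}\rfloor,\qquad\mu^4=\eta e^{y_{d+1}} .$$

Then $1\le m_j\le D_j$, $m_j^2/D_j\le e^{y_j}$ and $m_j/D_j\ge e^{(y_j-\lambda_j)/2}/4$. By (10), $F_{k^*}\ge4^{-d}\eta^{1/4}e^{V(y)}$.

If $4^d\eta\le1$, downward induction in (20) gives

$$\Lambda_k\le4^{d-k}\eta\exp\Big(\sum_{j=k+1}^{d+1}y_j\Big),\qquad k^*\le k\le d .$$

Indeed, for $k>k^*$ this bound is at most $1$ by (22), so $e^{\Lambda_k}-1\le2\Lambda_k$ can be used at the next step. Taking $k=k^*$ proves (21).

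*Step 2: the remaining variables.* For $j\le k^*$, take $m_j=D_j$ if $p_j<\infty$ and $m_j=1$ if $p_j=\infty$. These indices contribute the factor $1$ to (10), so $|\theta|_{\mathbf p}\ge c(\eta)r_n(t)$. They also satisfy $m_j^2/D_j\le2n^{w_j\sigma_j}$.

Let $k<k'\le k^*$ and $E=e^{\Lambda_{k'}}-1$. The same induction in (20) shows that, for large $n$,

$$\Lambda_k\le8^dE\,n^{S_k-S_{k'}},\qquad\text{provided that }E\,n^{S_l-S_{k'}}\to0\text{ for }k<l<k'.\tag{23}$$

Let $\tau_0=t$ if $k_0=0$, and $\tau_0=\ln n$ otherwise. Put $\tau_i=\ell_i(\tau_0)$, so that $\tau_J=\tau$. Suppose that $\Lambda_{k_i}\le\eta'\tau_i$, with $i\ge1$ and $\eta'\le1$. Then

$$e^{\Lambda_{k_i}}-1\le(1+\tau_{i-1})^{\eta'}-1\le\eta'\tau_{i-1}=O(\ln n).$$

We have $S_l<S_{k_i}=S_{k_{i-1}}$ for $k_{i-1}<l<k_i$. So (23) gives $\Lambda_{k_{i-1}}\le8^d\eta'\tau_{i-1}$. Starting from (21), we reach $\Lambda_{k_0}\le C\eta\tau_0$ when $\eta$ is small.

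If $k_0=0$, this is at most $t/2$ for small $\eta$. If $k_0>0$, then $e^{\Lambda_{k_0}}\le n^{C\eta}$. We choose $\eta$ with $C\eta<\min_{l<k_0}(S_{k_0}-S_l)$, and (23) gives $\Lambda_0\to0$.

It remains to check the bound on $\mu$. If $k^*<d$, then $y_{d+1}\le0$ and $\mu^4\le\eta$. If $k^*=d$, then $S_{d-1}\le0$, so $p_d=\infty$ and $g_d=D_d$, while $\mu^2\le C\eta\ln n$. In both cases $\mu^2\le\ln(2g_d)/40$ for small $\eta$. $\square$

### 4.2. Proof of Theorem 1

Two further lemmas connect arrays with functions. They hold for arbitrary large dyadic resolutions $D_j$, and also for functions of the variables in a direction $I$ alone. Write $D=\prod_jD_j$.

**Lemma 2.** *Let $\Pi$ be the orthogonal projection onto the span of the $\phi_v$. Then*

$$\Big\|\sum_v\theta_v\phi_v\Big\|_{\mathbf p}\le CD^{1/2}|\theta|_{\mathbf p},\qquad\sup_{f\in\Sigma}\|f-\Pi f\|_{\mathbf p}\le C\sum_jD_j^{-\beta_j}.$$

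The proof is classical and is given in the Appendix.

Next, fix a smooth function $\psi$ supported in $(0,1)$ with $\int\psi^2=1$. Put

$$f_\theta(x)=\varepsilon\sum_v\theta_v\prod_jD_j^{1/2}\psi(D_jx_j-v_j).$$

The products in this sum are orthonormal and are supported in distinct cells. Thus

$$\|f_\theta\|_{\mathbf p}=c_\psi\,\varepsilon D^{1/2}|\theta|_{\mathbf p},\qquad c_\psi=\prod_j\|\psi\|_{p_j}.\tag{24}$$

In the same way, $\|\partial_j^{s_j}f_\theta\|_{\mathbf p}\le CD_j^{s_j}\|f_\theta\|_{\mathbf p}$. It follows that

$$\|\Delta_{h,j}^{s_j}f_\theta\|_{\mathbf p}\le C\min\{1,(D_j|h|)^{s_j}\}\,\|f_\theta\|_{\mathbf p}.$$

So, for some $c_0>0$,

$$f_\theta\in\Sigma_{\mathbf p}\qquad\text{whenever}\qquad\|f_\theta\|_{\mathbf p}\le c_0\min_jD_j^{-\beta_j}.\tag{25}$$

**Lemma 3.** *Let $\theta$ have a tree prior with $\mu^2\le\ln(2g_d)/40$. Let $\zeta$ be the common value of $\|f_\theta\|_{\mathbf p}$, and let $\mathbb P$ be the joint law of $\theta$ and the observation (1) with $f=f_\theta$. If $D_d$ is large enough, every estimator satisfies*

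$$\mathbb P\big(\|\hat f-f_\theta\|_{\mathbf p}<\zeta/16\big)\le1/10 .$$

*Proof.* Condition on the active nodes of depth $d-1$. Then $\theta$ is a uniformly distributed word of length $K=\prod_jm_j$ over an alphabet of $Q=2g_d$ letters. A letter is a position in a group together with a sign.

Suppose that $\theta$ and $\theta'$ differ in a proportion $\pi$ of their letters. Then $|\theta_v-\theta'_v|\ge\mu$ on a proportion $\pi$ of the active leaves of $\theta$. Restrict $\theta-\theta'$ to these leaves, which form a tree with branching numbers $m_j$. A normalized mixed norm dominates the mean absolute value, so $|\theta-\theta'|_{\mathbf p}\ge\pi|\theta|_{\mathbf p}$.

By (24), the words with $f_\theta$ at distance less than $\zeta/16$ from a given function therefore lie in a Hamming ball of radius $K/8$. Such a ball has at most $(8eQ)^{K/8}\le Q^{3K/4}$ elements. Its prior probability is at most $Q^{-K/4}$.

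The Kullback divergence from the joint law to the product of the prior and $P_0$ is $K\mu^2/2$. Fano's inequality now bounds the probability in the lemma by

$$\frac{K\mu^2/2+\ln2}{(K/4)\ln Q}\le\frac1{20}+\frac{4\ln2}{\ln D_d}.$$

Here we used $Q^K\ge Qm_d\ge D_d$. $\square$

#### 4.2.1. Upper bound

We first show that

$$\sup_{f\in\Sigma}E_f\|\hat f_I-A_If\|_{\mathbf p}^\nu\le C\varphi_\varepsilon(I)^\nu.\tag{26}$$

Since $A_If\in\Sigma(I)$, Lemma 2 bounds the bias by $C\varphi_\varepsilon(I)$. It bounds the stochastic term by $C\varepsilon\varphi_\varepsilon(I)^{-1/(2\beta(I))}|\xi|_{\mathbf p}$, where $\xi$ is a standard Gaussian array indexed by the variables in $I$.

Let $j=\max I$. If $p_j=\infty$, bound $|\xi|_{\mathbf p}$ by the largest $|\xi_v|$, whose $L_\nu$ norm is $O(\sqrt{\ln(1/\varepsilon)})$.

If $p_j<\infty$, bound $|\xi|_{\mathbf p}$ by the largest normalized $p_j$-norm of a row in the $j$th index. Each row norm has bounded mean and Lipschitz constant $D_j^{-1/\max(p_j,2)}$. There are polynomially many rows, so Gaussian concentration shows that the maximum has bounded moments. In both cases (12) gives (26).

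Now let $I$ be proper. If $f\in\Sigma(I)$, the tested array has mean zero. By Markov's inequality, $I$ is rejected with probability at most $2\sum_{l\ge2}e^{-t-l}\le\alpha_\varepsilon$. This proves the bound on the characteristic in (14).

For arbitrary $f\in\Sigma$, put $\delta_I=\|f-A_If\|_{\mathbf p}\le2L$. Since $(f-A_If)/2\in\Sigma$, Lemma 2 gives

$$\delta_I\le C\varepsilon n^{1/2}|\theta|_{\mathbf p}+Cn^{-\beta}.$$

We have $\ln n\asymp\ln(1/\varepsilon)$, and the choice of $n$ gives

$$\varepsilon n^{1/2}r_n(t)\asymp n^{-\beta}=z_\varepsilon.\tag{27}$$

Also $r_n(t+l)\le\sqrt l\,r_n(t)$ for $l\ge2$, because $t>2$. Proposition 2(i) and Markov's inequality therefore provide $C_1$ such that

$$P_f(I\text{ is accepted})\le2e^{-l}\qquad\text{if }\ \delta_I>C_1\sqrt l\,z_\varepsilon\ \text{ and }\ 2\le l\le\lceil\nu\ln(1/\varepsilon)\rceil .$$

Put $y=\delta_I/(C_1z_\varepsilon)$, so that $y\le C/\varepsilon$. When $y^2>2$, the largest admissible $l$ bounds the acceptance probability by $2\max(e^{1-y^2},\varepsilon^\nu)$. Hence, for all $f\in\Sigma$,

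$$\delta_I^\nu\,P_f(I\text{ is accepted})\le Cz_\varepsilon^\nu .$$

For the full direction, $\delta_I=0$. Summing over the possible values of $\hat I$ and using (26), we get

$$E_f\frac{\|f^*_\varepsilon-f\|_{\mathbf p}^\nu}{(\rho^*_\varepsilon)^\nu}\le2^\nu\sum_I\frac{E_f\|\hat f_I-A_If\|_{\mathbf p}^\nu+\delta_I^\nu P_f(I\text{ is accepted})}{\bar x_\varepsilon(I)^\nu}\le C .$$

This completes the proof of (14).

#### 4.2.2. Lower bound

Let $x=x_\varepsilon(\rho,I)$ and $B=\{\rho\le x\}$. By right continuity, $P_f(B)\ge1-\alpha_\varepsilon$ for all $f\in\Sigma(I)$.

*The term $\varphi_\varepsilon(I)$.* Work with the variables in $I$ and resolutions $D_j\asymp\varphi_\varepsilon(I)^{-1/\beta_j}$. If $p_{\max I}<\infty$, take all $m_j=D_j$ and let $\mu$ be a small constant. Otherwise take $m_{\max I}=1$, all other $m_j=D_j$, and let $\mu^2$ be a small multiple of $\ln(1/\varepsilon)$.

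In both cases $|\theta|_{\mathbf p}=\mu$. By (24) and (25), the prior is carried by $\Sigma(I)$ and $\zeta\asymp\varphi_\varepsilon(I)$. Lemma 3 applies. Together with (26), it shows that (12) is the minimax rate for every direction, including the full one.

For proper $I$, the event $B\cap\{\|\hat f-f_\theta\|_{\mathbf p}\ge\zeta/16\}$ has probability at least $1-1/20-1/10$. Hence $\mathcal R_\varepsilon(\hat f,\rho)\ge c(\varphi_\varepsilon(I)/x)^\nu$.

*The term $z_\varepsilon$.* Take $n=z_\varepsilon^{-1/\beta}$ and the prior of Proposition 2(ii). Decreasing $\mu$ decreases every $\Lambda_k$, by (20). In view of (24), (25) and (27), we may thus assume that the prior is carried by $\Sigma$ and that $\zeta\asymp z_\varepsilon$.

Since $0\in\Sigma(I)$, the Cauchy–Schwarz inequality gives

$$\mathbb P(B^c)\le\{E_0Z^2\,P_0(B^c)\}^{1/2}\le\alpha_\varepsilon^{1/4}\le20^{-1/4}<1/2 .$$

By Lemma 3, $B\cap\{\|\hat f-f_\theta\|_{\mathbf p}\ge\zeta/16\}$ has probability at least $2/5$. Hence $\mathcal R_\varepsilon(\hat f,\rho)\ge c(z_\varepsilon/x)^\nu$.

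The two bounds prove (15). Optimality follows from (14) and (15). $\square$

### 4.3. Proof of Corollary 1

The upper bounds pass to any subclass of $\Sigma_{\mathbf p}$.

For the lower bounds, suppose that a tree prior has $m_j\asymp D_j$ for every $j$ with $p_j<\infty$. By (10) and (24), $\|f_\theta\|_\infty\asymp\|f_\theta\|_{\mathbf p}$. After decreasing $\mu$ by a constant factor, (25) for the uniform norm places the prior in $\mathcal H$.

The priors used for $\varphi_\varepsilon(I)$ have this property, so the minimax rates are unchanged. The prior used for $z_\varepsilon$ has it when $k^*=d$.

That prior can also be chosen with this property when every finite $p_j$ is at most $2$. In the linear program, raise each $y_j$ with $p_j\le2$ to $\lambda_j$, and lower $y_{d+1}$ by the same amount. This preserves (22). It does not decrease $V$, because $a_j/2\ge1/4$. The last assertion of the corollary follows.

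In case (a), $\gamma>0$ by Proposition 1, and (14) gives the improvement.

In cases (b) and (c), $k^*=d$, $\gamma=0$, $\kappa=1/2$ and $p_d=\infty$. For small $\varepsilon$, we then have $\bar x_\varepsilon(I)=(\varepsilon^2\tau_\varepsilon)^{\beta/(2\beta+1)}$. In case (b), $J\ge1$, so $\tau_\varepsilon=O(\ln\ln(1/\varepsilon))$. In case (c), $J=0$ and $k_0=d$, so $\tau_\varepsilon=\ln(1/\varepsilon)$. $\square$

## APPENDIX

### A.1. Proof of Proposition 1

We have $a_j-|a_j-u_j|\le\sigma_ju_j$, with equality if $a_j=0$ or $u_j\le a_j$. Summation by parts, with $u_0=0$, gives

$$\sum_{j\le k^*}w_j(a_j-|a_j-u_j|)\le\sum_{j\le k^*}w_j\sigma_ju_j=\sum_{k<k^*}(u_{k+1}-u_k)(S_k-S_{k^*})\le0 .$$

The left side vanishes when $u_1=\dots=u_{k^*}=0$. Hence $\max\Gamma=\max\Gamma^*$.

Let $k^*<d$, and suppose that a maximizer of $\Gamma^*$ has $u_{k^*+1}=0$. Let $k>k^*$ be the last index with $u_k=0$. Raising $u_{k^*+1},\dots,u_k$ to a small common value $s>0$ preserves the constraints. It increases $\Gamma^*$ by $s(S_{k^*}-S_k)$, which is positive because $k^*$ is the last maximizer of $S$. This is a contradiction.

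In particular, zero is not a maximizer, so $\gamma>0$. If $k^*=d$, then $\Gamma^*$ is an empty sum and $\gamma=0$. Finally, $k^*<d$ means exactly that $\max_kS_k>S_d=0$. $\square$

### A.2. Proof of Lemma 2

The norm $\|\cdot\|_{\mathbf p}$ is translation invariant, is monotone in $|f|$, and satisfies Minkowski's integral inequality.

Consider the step function equal to $|\theta_v|$ on the $v$th cell. Its norm is $|\theta|_{\mathbf p}$. The function $|\sum_v\theta_v\phi_v|$ is at most $CD^{1/2}$ times a sum of boundedly many translates of this step function. This gives the first inequality.

Write $\Pi=\Pi_1\cdots\Pi_d$, where $\Pi_j$ acts on the $j$th variable. Fix $j$, put $h=1/D_j$ and $s=s_j$, and let $e_j$ be the $j$th unit vector. We have

$$|\Pi_jf(x)|\le Ch^{-1}\int_{|y|\le Ch}|f(x+ye_j)|\,dy,$$

so $\Pi_j$ is bounded in $\|\cdot\|_{\mathbf p}$, uniformly in $h$. Introduce the Steklov mean

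$$g(x)=\sum_{l=1}^s(-1)^{l+1}\binom sl\int_{[0,1]^s}f\big(x+lh(y_1+\dots+y_s)e_j\big)\,dy .$$

Up to sign, $f-g$ is an average of differences of order $s$ with steps at most $sh$. The derivative $\partial_j^sg$ is a fixed linear combination of the functions $(lh)^{-s}\Delta^s_{lh,j}f$. Therefore, for $f\in\Sigma$,

$$\|f-g\|_{\mathbf p}\le Ch^{\beta_j},\qquad\|\partial_j^sg\|_{\mathbf p}\le Ch^{\beta_j-s}.$$

Taylor's formula and the reproduction of polynomials give, almost everywhere,

$$|g-\Pi_jg|(x)\le Ch^{s-1}\int_{|y|\le Ch}|\partial_j^sg(x+ye_j)|\,dy .$$

Hence $\|f-\Pi_jf\|_{\mathbf p}\le Ch^{\beta_j}$. The identity $f-\Pi f=\sum_j\Pi_1\cdots\Pi_{j-1}(f-\Pi_jf)$ completes the proof. $\square$
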